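# A short convergence proof for the nonlinear DOS-like iteration for absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seifollahzadeh and Ebadi [Filomat 38:6 (2024) 2001–2013] proposed a two-step method for $Ax-|x|=b$ based on diagonal and off-diagonal splitting (DOS). Their convergence theorem concerns a diagonally dominant matrix, a sign-compatible splitting, parameters in $[0,1]$ and a smallness condition on certain matrix norms. Its proof uses smoothing, Ostrowski's theorem and a comparison of two iterations. We prove the theorem from scratch by one induction over the rows and one triangle inequality. The argument needs only a weaker smallness condition and gives a global linear rate. We also show that two further hypotheses of the theorem, solvability and $\|A^{-1}\|_\infty<1$, follow from the others.

*2020 Mathematics Subject Classification.* 65F10; 65H10.

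*Keywords.* Absolute value equation, Diagonally dominant matrix, Two-step splitting, Global convergence.

## 1. Introduction

Splitting methods replace a large system of equations by a sequence of simple ones. Here they are applied to the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

where $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $|x|$ is taken componentwise. This equation is a special case of one studied by Rohn [1], and it is closely related to the linear complementarity problem [2].

One-step methods for (1) include the Picard iteration [3], the modified Newton-type method [4] and Newton-based splittings [5]. It is standard to analyze such methods directly, from the fact that $x\mapsto|x|$ does not increase distances. See, for example, Yu, Chen and Han [6], or Luo et al. [7], who work in the infinity norm and do not assume solvability.

Two-step methods have often been treated differently. Bai and Yang [8] obtained local convergence for differentiable nonlinearities from Ostrowski's theorem. Since $|x|$ is not differentiable, Li [9] used a smooth approximation, while Zhang [10] and Gu et al. [11] used nonsmooth analysis.

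Dehghan, Dehghani-Madiseh and Hajarian [12] introduced the two-step DOS method for linear systems. Seifollahzadeh and Ebadi [13] adapted it to (1). Their main result [13, Theorem 3.3] gives convergence from every starting vector for diagonally dominant $A$, under conditions recalled in Remark 3.2. Their proof, the only one we know, proceeds as follows. It establishes three lemmas on the function $\sqrt{t^2+\epsilon^2}$, applies Ostrowski's theorem to a smoothed iteration, and bounds the distance between the smoothed and the original iterates. Uniqueness is proved separately, and the norm bounds for the linear parts are taken from [12].

We prove this theorem without smoothing, derivatives or spectral radii. The whole proof consists of Lemma 2.1 and Theorem 3.1, and it relies on no result from the papers above. The estimate we use has close precedents. A four-term expansion of the same kind gives local convergence in [11, Corollary 3.1], and [13, inequality (20)] is its counterpart for the smoothed DOS map, used there to compare two sequences. Our observation is that, applied to the original iterates and a solution of (1), this estimate already proves the entire theorem, uniqueness included. One must keep the product of the two linear parts together, because bounding the half-steps separately does not suffice (Example 4.1).

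Section 2 fixes the notation and proves the lemma. Section 3 proves the convergence theorem and then removes the solvability assumption. Section 4 gives two exact examples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\|\cdot\|$ denotes the infinity norm of a vector or matrix. The scalar triangle inequality gives

$$\big\|\,|x|-|y|\,\big\|\le\|x-y\|. \tag{2}$$

**The DOS splitting.** Write $A=(a_{ij})=D+\mathfrak L+\mathfrak U$, where $D=\operatorname{diag}(A)$ is nonsingular and $\mathfrak L=(l_{ij})$ is strictly lower triangular. The matrix $\mathfrak U=(u_{ij})$ has zero diagonal but need not be triangular. Let $w_1,w_2$ be parameters. Our standing assumption is

$$\sum_{j\ne i}|a_{ij}|\le|a_{ii}|\ \text{ for all } i,\qquad l_{ij}u_{ij}\ge0\ \text{ for all } i,j,\qquad 0\le w_1,w_2\le1. \tag{H}$$

The sign condition gives $|l_{ij}|+|u_{ij}|=|a_{ij}|$ for $j\neq i$. Put

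$$R=(1-w_1)D^{-1},\qquad S=w_2(D+w_2\mathfrak L)^{-1}.$$

The matrices of the two linear half-steps are

$$\begin{aligned}
P&=I-RA=w_1I-(1-w_1)D^{-1}(\mathfrak L+\mathfrak U),\\
Q&=I-SA=(D+w_2\mathfrak L)^{-1}[(1-w_2)D-w_2\mathfrak U].
\end{aligned}$$

The following bounds are among those that [13] takes from [12]. We prove them by the classical row-by-row argument for the Gauss–Seidel method.

**Lemma 2.1.** *If* (H) *holds, then $\|P\|\le1$ and $\|Q\|\le1$.*

*Proof.* Each absolute row sum of $P$ is at most $w_1+(1-w_1)=1$. Now let $\|x\|\le1$ and $y=Qx$, so that

$$a_{ii}y_i=(1-w_2)a_{ii}x_i-w_2\Big(\sum_{j<i}l_{ij}y_j+\sum_{j\ne i}u_{ij}x_j\Big).$$

If $|y_j|\le1$ for all $j<i$, the bracket has modulus at most $\sum_{j\ne i}|a_{ij}|\le|a_{ii}|$, and hence $|y_i|\le1$. Induction on $i$ gives $\|y\|\le1$. □

## 3. The nonlinear DOS-like iterative method

Starting from $x^{(0)}\in\mathbb R^n$, the method of [13] computes

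$$\begin{cases}
Dx^{(k+\frac12)}=[w_1D-(1-w_1)(\mathfrak L+\mathfrak U)]x^{(k)}+(1-w_1)(|x^{(k)}|+b),\\
(D+w_2\mathfrak L)x^{(k+1)}=[(1-w_2)D-w_2\mathfrak U]x^{(k+\frac12)}+w_2(|x^{(k+\frac12)}|+b).
\end{cases}$$

In the notation of Section 2, this reads

$$x^{(k+\frac12)}=Px^{(k)}+R(|x^{(k)}|+b),\qquad x^{(k+1)}=Qx^{(k+\frac12)}+S(|x^{(k+\frac12)}|+b). \tag{3}$$

Define

$$\Theta=\|QP\|,\qquad\alpha=\|R\|,\qquad\beta=\|S\|,\qquad q=\Theta+\alpha+\beta+\alpha\beta.$$

**Theorem 3.1.** *Assume* (H) *and $q<1$, and let $x^\star$ solve* (1). *Then $x^\star$ is the only solution, and for every $x^{(0)}\in\mathbb R^n$ the iterates* (3) *satisfy*

$$\|x^{(k)}-x^\star\|\le q^k\|x^{(0)}-x^\star\|,\qquad k=0,1,2,\dots \tag{4}$$

*Proof.* Since $|x^\star|+b=Ax^\star$, $P=I-RA$ and $Q=I-SA$, both half-steps fix $x^\star$. Let $e$, $e'$, $e''$ be the differences of $x^{(k)}$, $x^{(k+\frac12)}$, $x^{(k+1)}$ from $x^\star$. By (3) and (2),

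$$e'=Pe+r,\quad\|r\|\le\alpha\|e\|,\qquad\qquad e''=Qe'+s,\quad\|s\|\le\beta\|e'\|,$$

where $r=R(|x^{(k)}|-|x^\star|)$ and $s=S(|x^{(k+\frac12)}|-|x^\star|)$. Lemma 2.1 gives $\|e'\|\le(1+\alpha)\|e\|$ and $\|Qr\|\le\alpha\|e\|$. Therefore

$$\|e''\|=\|QPe+Qr+s\|\le\big(\Theta+\alpha+\beta(1+\alpha)\big)\|e\|=q\|e\|,$$

which proves (4). The same sequence thus converges to every solution of (1), so there is only one. □

**Remark 3.2.** Theorem 3.1 contains [13, Theorem 3.3] in full. The hypotheses of that theorem include (H), the solvability of (1), and

$$\varrho<\sqrt{2-\Theta}-1,\qquad\text{where }\ \varrho=\max\{\|D^{-1}\|,\|(D+w_2\mathfrak L)^{-1}\|\}. \tag{5}$$

Its conclusion is that the solution is unique and that (3) converges to it from every starting vector. Since $\alpha,\beta\le\varrho$, condition (5) gives

$$q\le\Theta+(1+\varrho)^2-1<1,$$

so Theorem 3.1 applies. We have not used the remaining hypotheses of [13], namely $\|A^{-1}\|<1$, $w_2>0$, strict dominance in the first row, and the conditions on the smoothing.

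The direct route also avoids a difficulty in [13]. Ostrowski's theorem gives only local convergence, and only to a solution of the smoothed equation. A further argument is needed to pass from there to arbitrary starting vectors and to (1).

The proof of the theorem of [13] is now complete. The next result is a supplement, showing that solvability need not be assumed. It starts from the usual identity for the composition of two splittings (cf. [14]).

**Theorem 3.3.** *Assume* (H) *and $q<1$. Then $A$ is nonsingular and*

$$\|A^{-1}\|\le\frac{\alpha+\beta}{1-\Theta}<1. \tag{6}$$

*Consequently* (1) *has exactly one solution for every $b$, and* (4) *holds.*

*Proof.* We have $I-QP=(I-Q)+Q(I-P)=(S+QR)A$. By Lemma 2.1, every $x$ satisfies

$$(1-\Theta)\|x\|\le\|(I-QP)x\|\le(\alpha+\beta)\|Ax\|.$$

Since $q<1$ implies $0\le\alpha+\beta<1-\Theta$, the matrix $A$ is nonsingular and (6) holds. By (2), the Picard map $x\mapsto A^{-1}(|x|+b)$ is then a contraction of $\mathbb R^n$. Banach's fixed point theorem gives a solution of (1), and Theorem 3.1 gives the rest. □

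The only property of $f(x)=|x|+b$ used in these proofs is $\|f(x)-f(y)\|\le\|x-y\|$. Both theorems therefore hold for $Ax=f(x)$ with any such $f:\mathbb R^n\to\mathbb R^n$, when $f$ replaces $|\cdot|+b$ in (3).

This covers the scaled method that [13] proposes for $\mathcal H$-matrices. Recall that $A$ is an $\mathcal H$-matrix if and only if $A\mathcal D$ is strictly diagonally dominant by rows for some diagonal matrix $\mathcal D$ with positive diagonal entries. After multiplying $\mathcal D$ by a scalar, we may suppose that $\|\mathcal D\|\le1$.

**Corollary 3.4.** *Let $A$ be an $\mathcal H$-matrix, and let $\mathcal D$ be as above with $\|\mathcal D\|\le1$. Suppose that a DOS splitting of $A\mathcal D$ and parameters $w_1,w_2$ satisfy* (H) *and $q<1$, with all quantities formed from $A\mathcal D$. Then* (1) *has exactly one solution $x^\star$. For every $z^{(0)}$, the iterates $z^{(k)}$ of* (3) *for this splitting, with $|\mathcal Dz|$ in place of $|z|$, satisfy $\mathcal Dz^{(k)}\to x^\star$.*

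*Proof.* The substitution $x=\mathcal Dz$ turns (1) into $A\mathcal Dz=f(z)$ with $f(z)=|\mathcal Dz|+b$, and $\|f(z)-f(z')\|\le\|z-z'\|$. Apply Theorems 3.1 and 3.3 to this equation. □

This is the setting of [13, Theorem 3.4], where the limit is described through a smoothed equation. The corollary identifies the limit of the unsmoothed iteration.

## 4. Numerical examples

Both examples are exact calculations.

**Example 4.1.** Let

$$A=\begin{pmatrix}3&0\\-3&3\end{pmatrix},\qquad\mathfrak L=0,\qquad\mathfrak U=A-3I,\qquad w_1=0,\qquad w_2=1,\qquad b=0.$$

Then

$$P=Q=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad\Theta=0,\qquad\alpha=\beta=\varrho=\tfrac13,\qquad q=\tfrac79,$$

so (H) and (5) hold and $x^\star=0$. Bounding the two half-steps separately would give the factor $(\|P\|+\alpha)(\|Q\|+\beta)=\frac{16}9>1$, which does not prove convergence.

From $x^{(0)}=(1,1)^T$ we obtain $x^{(\frac12)}=(\frac13,\frac43)^T$ and $x^{(1)}=(\frac19,\frac79)^T$. Thus the first half-step increases the error, and (4) is an equality for $k=1$. The first inequality in (6) is also an equality, since $\|A^{-1}\|=\frac23$.

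**Example 4.2.** Let $A=aI$ with $a>0$, $\mathfrak L=\mathfrak U=0$ and $w_1=w_2=1$. Then $\Theta=\alpha=0$ and $q=\beta=\varrho=1/a$. Condition (5) requires $a>1+\sqrt2$, whereas $q<1$ requires only $a>1$. For $a=1$, equation (1) has no solution if $b$ has a positive entry. Hence $q<1$ is strictly weaker than (5), and it cannot be relaxed to $q\le1$ in Theorem 3.3.

## 5. Conclusion

The convergence theorem for the nonlinear DOS-like method follows from the bounds $\|P\|\le1$ and $\|Q\|\le1$ together with one estimate of the error over a full step. Under (H) and $q<1$, equation (1) is uniquely solvable, and each iteration multiplies the norm of the error by at most $q$, whatever the starting vector.
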